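# Approximate Linear Programming for Logistic Markov Decision Processes in Time Nearly Linear in the Inverse Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic Markov decision processes (MDPs) model long-term interaction with a user by placing a logistic response predictor inside a factored transition model. Mladenov et al. solve them by approximate linear programming (ALP), replacing the sigmoid by a constant on each of $m$ bands. Every round of their method solves $m$ NP-hard subproblems. Their error bound decays as $m^{-1/2}$, grows with the regression weights, and requires the process to mix.

We strengthen this guarantee in two ways. For arbitrary logistic MDPs, one linear mixed-integer program per round gives the exact ALP solution. For models of low width, integer programming is unnecessary. We compute an exactly feasible solution within $\varepsilon$ of the ALP optimum, in total time nearly linear in $1/\varepsilon$. No mixing is assumed, and the regression weights enter the running time only through their bit length.

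Under the Strong Exponential Time Hypothesis, the exponent of $1/\varepsilon$ is optimal among all algorithms. This remains true when the regression weights have $\ell_1$ norm at most one.

## 1 Introduction

Advertising and recommendation systems commonly use logistic regression to predict whether a user will respond to an action. Each response alters the user's state, and so affects later responses. The *logistic MDPs* of Mladenov, Boutilier, Schuurmans, Meshi, Elidan and Lu [21] capture this feedback. Their state and action spaces are exponentially large, which makes *approximate linear programming (ALP)* a natural solution method. The obstacle is that the response couples all variables through a non-linear function.

The ALP-APPROX method of [21] divides logit space into $m$ bands and treats the response probability as constant on each. Suppose that rewards lie in $[0,1]$, the effective horizon is $H$, the regression weights are $\mathbf u$, and every policy mixes at rate at least $\alpha_{\rm mix}$. Theorems 6 and 7 of [21] then bound the error that the approximate dynamics cause in the value of a policy by

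$$O\Big(H\sqrt{\|\mathbf u\|_1/(\alpha_{\rm mix}\,m)}\Big). \tag{1}$$

Certifying error $\varepsilon$ therefore takes order $\varepsilon^{-2}$ subproblems in every round of constraint generation. Each subproblem has a knapsack constraint, so it is NP-hard even if the variables do not otherwise interact.

A sharper analysis gives only limited relief. The simulation lemma [17], whose tight form is due to Lobel and Parr [19], gives error $O(H^2/m)$ without mixing for bands of equal probability width. The order $1/m$ cannot be improved for band approximations: a one-state model that rewards a positive response has value error equal to $H$ times the probability error. We therefore dispense with bands. Our contributions are as follows.

- In Section 4.1 we show that a maximally violated constraint is the solution of a *single* linear mixed-integer program, with no added Boolean variables. For every logistic MDP, this replaces $m$ subproblems and error (1) by one subproblem and no error.
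- In Sections 4.2 and 4.3 we prove that any set of partial state-action assignments can be pruned to $O(\eta^{-1}\log^2(1/\eta))$ members while losing only $O(\eta)$ in normalized constraint violation. The bound does not depend on $\mathbf u$.
- In Section 4.4 we obtain our main result. Given a path decomposition of the model, or bounded treewidth and domain sizes, ALP can be solved to error $\varepsilon$ in time $\kappa H^2/\varepsilon$, up to logarithms and a polynomial in the model size. Here $\kappa$ depends on the state weighting, and is at most the model size for uniform weights. We also bound the loss of the induced policy for an arbitrary basis.
- In Section 5 we show that time $\varepsilon^{-(1-\delta)}$ would refute the Strong Exponential Time Hypothesis (SETH), even if $\|\mathbf u\|_1\le1$.
- In Section 6 we treat cross-product features and multiple responses.

## 2 Background and Related Work

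### 2.1 Factored MDPs and Approximate Linear Programming

The error of ALP relative to the best approximation in the span of the basis was analyzed by de Farias and Van Roy [10]. Guestrin et al. [14] solve ALP for factored MDPs in time exponential only in the width of an associated cost network. Schuurmans and Patrascu [24] exploit the same structure through constraint generation. A logistic response makes this network complete. Our results need low width only for the network *with the response held fixed*.

Besides ALP-APPROX, the paper [21] gives an exact method, ALP-SEARCH. It solves an adaptive sequence of Boolean optimizations in each round, with no polynomial bound on their number.

### 2.2 Non-linear Functions of Discrete Variables

Akçakuş and Mišić [3] give an exact mixed-integer *convex* formulation of logit-based product design. Our linear formulation instead applies the *probability chain* linearization of O'Hanley et al. [23] to the odds of the response.

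Trimming the lists of a dynamic program is classical [15]. Mittal and Schulz [20] approximate objectives composed of a few linear functions through Pareto frontiers, and Bienstock and Muñoz [6] approximate polynomial programs of bounded treewidth. In our setting, the direct use of rounding would handle each of order $1/\varepsilon$ bands with a dynamic program over order $\|\mathbf u\|_1/\varepsilon$ rounded logits. This is quadratic in $1/\varepsilon$ and depends on the magnitude of $\mathbf u$.

We use the geometric technique of *kernels* [2, 9], which descends from Dudley [11] and Bronshteyn and Ivanov [7]. Lemma 2 is a version of this known construction. The new step is Lemma 3, which combines kernels across an unbounded range of logits at only logarithmic overhead.

## 3 Logistic MDPs

### 3.1 Formal Model

A state-action pair $\mathbf z=(\mathbf x,\mathbf a)$ instantiates variables $Z_1,\dots,Z_n$ with finite domains. The response $\varphi\in\{\top,\bot\}$ equals $\top$ with probability $\sigma(f(\mathbf z))$, where

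$$\sigma(y)=\frac1{1+e^{-y}},\qquad f(\mathbf z)=\sum_i u_i(z_i).$$

Given $\mathbf z$ and $\varphi$, the next-state variables are independent. Each has a table that depends on $\varphi$ and on a set of parent variables. The reward $R(\mathbf z,\varphi)\in[0,1]$ is a sum of tabulated factors, which may have either sign. The discount factor is $\gamma<1$, and $H=1/(1-\gamma)$. We write $V^*$ for the optimal value function, $V_\pi$ for the value of policy $\pi$, and $Q^V$ for the action-value backup of $V$.

Fix tabulated basis functions $\beta_1,\dots,\beta_k$, including the constant *bias* function $1$. Let $V_{\mathbf w}=\sum_iw_i\beta_i$, and define

$$h_\varphi(\mathbf z;\mathbf w)=R(\mathbf z,\varphi)+\gamma\,\mathbb E[V_{\mathbf w}(\mathbf x')\mid\mathbf z,\varphi]-V_{\mathbf w}(\mathbf x),$$

$$\Phi(f,a,b)=\sigma(f)a+(1-\sigma(f))b,\qquad C(\mathbf z;\mathbf w)=\Phi\big(f(\mathbf z),h_\top(\mathbf z;\mathbf w),h_\bot(\mathbf z;\mathbf w)\big).$$

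Each $h_\varphi$ is a sum of local terms. Their *scopes* are the variable sets of the reward factors, the variable sets of the basis functions, and, for each basis function, the union of the parents of its variables.

For a state distribution $\alpha$, let $J(V)=\sum_{\mathbf x}\alpha(\mathbf x)V(\mathbf x)$. The ALP is

$$J^*=\min_{\mathbf w}\ J(V_{\mathbf w})\qquad\text{s.t.}\quad C(\mathbf z;\mathbf w)\le0\quad\forall\mathbf z. \tag{2}$$

We use three standard facts. Every feasible $V_{\mathbf w}$ satisfies $V_{\mathbf w}\ge V^*\ge0$. The constant function $H$ is feasible, so $J^*\le H$. Adding $cH$ to the bias weight lowers every $C(\mathbf z;\mathbf w)$ by $c$, as in [21, Thm. 2].

### 3.2 Width and Problem Size

A *decomposition* is a tree whose nodes, called *bags*, are sets of variables. Every variable and every scope must lie in some bag, and the bags containing any one variable must be connected. It is a *path decomposition* if the tree is a path. The response places no restriction on the decomposition, although it may depend on every variable.

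After Section 4.1, the input includes a decomposition and the rational numbers $J(\beta_i)$. It also includes an integer $\kappa$ such that every instantiation of the state variables of any one bag has $\alpha$-probability at least $1/\kappa$. All data are rational. Let $N$ be the input length plus the total number of instantiations of all bags. For uniform $\alpha$ we may take $\kappa\le N$. Running times count bit operations, and $\widetilde O(T)$ means $T\cdot\mathrm{poly}(N,\log T)$.

Some dependence on width is unavoidable unless P = NP. Already with one state and $f\equiv0$, the reward can be the fraction of satisfied clauses of a formula.

## 4 Approximate Linear Programming without Bands

Both of our methods start from the identity

$$(1+e^f)\big(\Phi(f,a,b)-t\big)=e^f(a-t)+(b-t). \tag{3}$$

### 4.1 Exact Constraint Generation with One Linear Subproblem

Fix $\mathbf w$. A *maximally violated constraint (MVC)* is a maximizer of $C(\cdot;\mathbf w)$. The usual encoding [21, 24] has Boolean indicators $I_{i,v}$ for the events $Z_i=v$, indicators for the instantiations of each scope, and consistency constraints. In this encoding $h_\top$ and $h_\bot$ are linear expressions.

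Let $\bar u_i=\max_vu_i(v)$ and $\bar f=\sum_i\bar u_i$. Let $M$ be any upper bound on $|h_\top-h_\bot|$, for example one obtained term by term. We add continuous variables $t,y_i,y_{i,v}$ and maximize $t$ subject to

$$\begin{aligned}
&y_0=h_\top-t,\qquad e^{\bar f}y_n+h_\bot-t=0,\\
&y_{i-1}=\sum_vy_{i,v},\qquad y_i=\sum_ve^{u_i(v)-\bar u_i}\,y_{i,v}&&\forall i,\\
&-MI_{i,v}\le y_{i,v}\le MI_{i,v}&&\forall i,v.
\end{aligned}\tag{4}$$

**Theorem 1.** *For every logistic MDP, the optimal solutions of the linear mixed-integer program (4) are exactly the MVCs. Constraint generation with this one subproblem per round returns an optimal solution of (2).*

*Proof.* Fix the indicators of some $\mathbf z$. The last line of (4) forces $y_{i,v}=0$ for $v\ne z_i$. Hence $y_i=e^{u_i(z_i)-\bar u_i}y_{i-1}$, and the first line becomes

$$e^{f(\mathbf z)}(h_\top-t)+h_\bot-t=0.$$

By (3), this says $t=C(\mathbf z;\mathbf w)$. Conversely, this $t$ lies between $h_\top$ and $h_\bot$. So $|y_i|\le|y_0|\le M$, and all constraints hold.

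Initialize the master LP with the valid constraint $J\ge0$, which keeps it bounded. Each round adds a new member of a finite set of constraints, and the procedure stops only when none is violated. □

The coefficients of (4) are real numbers, like the band probabilities in [21], and solving it may take exponential time. The rest of this section gives an algorithm with a bound on its bit complexity.

### 4.2 Pruning Partial Assignments

**Lemma 2.** *Let $X\subset[0,3]^3$ be finite, with coordinates computable to any precision in polynomial time, and let $0<\delta\le1$. In time $\widetilde O(|X|+1/\delta)$ one can find $X'\subseteq X$ of size $O(1/\delta)$ such that*

$$\max_{x\in X'}v\cdot x\ \ge\ \max_{x\in X}v\cdot x-\delta\|v\|_\infty\qquad\forall v\in\mathbb R^3.$$

*Proof.* Round all coordinates to within $\delta/12$. This costs at most $\delta\|v\|_\infty/2$ in the conclusion. We treat separately the six choices of the largest coordinate of $v$ and its sign. By symmetry and scaling, it is enough to handle $v=(v',1)$ with $\|v'\|_\infty\le1$.

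Write $x=(x',x_3)$. Take a grid of $O(1/\delta)$ points that comes within Euclidean distance $\sqrt\delta$ of every point of $[-1,4]^2$. For each grid point $y$, keep a maximizer of the score $x_3-\frac12\|x'-y\|^2$.

Let $\hat x$ maximize $v\cdot x$, and choose a grid point $y=\hat x'+v'+g$ with $\|g\|^2\le\delta$. Let $x$ be the point kept for $y$, and put $d=x'-\hat x'$. Comparing the scores of $x$ and $\hat x$ gives

$$0\le v\cdot(x-\hat x)+g\cdot d-\tfrac12\|d\|^2\le v\cdot(x-\hat x)+\delta/2.$$

Maximizing a score is an extreme-point query, in direction $(y,1)$, on the points $(x',x_3-\frac12\|x'\|^2)$. In three dimensions such queries take $O(\log|X|)$ operations each, after $O(|X|\log|X|)$ preprocessing [12]. □

A partial assignment contributes a triple $P=(f,a,b)$ to $(f,h_\top,h_\bot)$, and its completion adds a shift $q=(s,\mu,\nu)$. Call $q$ *admissible* for a set $S$ of triples if $|a+\mu|\le1$ and $|b+\nu|\le1$ for all $(f,a,b)\in S$. The logits $f$ and $s$ are unrestricted.

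**Lemma 3.** *Let $S$ be a finite set of rational triples, of bit length $\mathrm{poly}(N)$, that has an admissible shift. Let $0<\eta\le1/2$. In time $\widetilde O(|S|+1/\eta)$ one can find $S'\subseteq S$ of size $O(\eta^{-1}\log^2(1/\eta))$ such that, for every admissible $q$,*

$$\max_{P\in S'}\Phi(P+q)\ \ge\ \max_{P\in S}\Phi(P+q)-6\eta.$$

*Proof.* Let $L=\lceil\log_2(1/\eta)\rceil$, so that $\sigma(-L)\le\eta$. The coordinates $a$ and $b$ each vary by at most $2$ over $S$.

*Construction.* For each value of $\lfloor a/\eta\rfloor$, keep a point with the largest $f$. For each value of $\lfloor b/\eta\rfloor$, keep a point with the smallest $f$. Call these $O(1/\eta)$ points $S_0$.

Taking maxima over $S$, define

$$A(y)=\max\{a:f\ge y\},\qquad B(y)=\max\{b:f\le y\}.$$

Empty maxima are given the values $\min_Sa-2$ and $\min_Sb-2$, respectively. Then $A$ is non-increasing, $B$ is non-decreasing, and each varies by at most $4$. For each integer $j$, let

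$$\Delta_j=A(j)-A(j+2L+1)+B(j+1)-B(j-2L)\ \ge0.$$

Telescoping gives $\sum_j\Delta_j\le8(2L+1)$.

For each $j$ with $\Delta_j>\eta$ and each integer $r$ with $|r|\le2L$, put $U=(1+2^{-r})\Delta_j$ and $W=2^rU=(1+2^r)\Delta_j$. Define the cell

$$S_{j,r}=\{(f,a,b)\in S:\ \lfloor f\rfloor=j,\ \ A(j)-a\le U,\ \ B(j+1)-b\le2W\},$$

and map it into $[0,3]^3$ by

$$\Lambda(f,a,b)=\Big(e^{f-j},\ \ e^{f-j}\,\frac{A(j)-a}{U},\ \ \frac{B(j+1)-b}{W}\Big).$$

Apply Lemma 2 with $\delta=\eta/\Delta_j$ to the image of each nonempty cell. Let $S'$ consist of $S_0$ and the points so selected.

The size of $S'$ is $O(1/\eta+L\sum_j\Delta_j/\eta)=O(L^2/\eta)$. The needed values of $A$ and $B$ are found by sorting, and each point lies in at most $4L+1$ cells. This gives the time bound.

*Saturated responses.* Fix an admissible $q$. Let $P=(f,a,b)$ attain the maximum $\tau$ over $S$, and let $\tau_0$ be the maximum over $S_0$. We claim that

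$$\tau_0\ge A(y)+\mu-3\eta\ \text{ if }y+s\ge L,\qquad \tau_0\ge B(y)+\nu-3\eta\ \text{ if }y+s\le-L. \tag{5}$$

For the first claim, if the maximum defining $A(y)$ is empty, then $A(y)+\mu\le-1\le\tau_0$. Otherwise $S_0$ has a point with $f'\ge y$ and $a'\ge A(y)-\eta$. Its response probability is at least $1-\eta$, so its value is within $2\eta$ of $a'+\mu$. The second claim is symmetric.

If $|f+s|\ge L$, then (5) with $y=f$ gives $\tau_0\ge\tau-5\eta$. We may therefore assume that $|f+s|<L$ and $\tau_0<\tau-4\eta$.

*Locating $P$ in a cell.* Let $j=\lfloor f\rfloor$ and $\bar\tau=\max\{A(j)+\mu,\ B(j+1)+\nu\}$. We have $j+2L+1+s\ge L$ and $j-2L+s\le-L$. Hence (5) gives

$$\tau\le\bar\tau\le\tau_0+3\eta+\Delta_j<\tau-\eta+\Delta_j.$$

In particular $\Delta_j>\eta$. With $p=\sigma(f+s)$, we also get

$$p\,(\bar\tau-a-\mu)+(1-p)(\bar\tau-b-\nu)=\bar\tau-\tau\le\Delta_j,$$

and both terms on the left are non-negative.

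Choose $r$ with $2^r\le e^{f+s}<2^{r+1}$. Then $|r|\le2L$, $1/p\le1+2^{-r}$ and $1/(1-p)\le2(1+2^r)$. It follows that $\bar\tau-a-\mu\le U$ and $\bar\tau-b-\nu\le2W$, so $P\in S_{j,r}$. Moreover, $A(j)+\mu$ and $\tau$ both lie in $[\bar\tau-U,\bar\tau]$.

*Using the kernel.* For $P'=(f',a',b')\in S_{j,r}$, identity (3) gives

$$(1+e^{f'+s})\big(\Phi(P'+q)-\tau\big)=v\cdot\Lambda(P')+B(j+1)+\nu-\tau, \tag{6}$$

where

$$v=\big(e^{j+s}(A(j)+\mu-\tau),\ -e^{j+s}U,\ -W\big).$$

Since $e^{j+s}<2^{r+1}$, we have $\|v\|_\infty\le2W$. Expression (6) vanishes at $P$. By Lemma 2, at some selected $P'$ it is at least $-2W\eta/\Delta_j=-2(1+2^r)\eta$. Finally, $|f'-f|<1$ implies $1+e^{f'+s}\ge(1+2^r)/e$. Therefore $\Phi(P'+q)\ge\tau-2e\eta\ge\tau-6\eta$. □

### 4.3 Search for Nearly Maximal Violations

**Proposition 4.** *Suppose $|h_\varphi(\mathbf z;\mathbf w)|\le D$ for all $\mathbf z$ and $\varphi$, and let $0<\eta\le D$. Given a path decomposition, one can find $\mathbf z$ with*

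$$C(\mathbf z;\mathbf w)\ge\max_{\mathbf z'}C(\mathbf z';\mathbf w)-\eta$$

*in time $\widetilde O(D/\eta)$, where $\mathbf w$ counts as part of the input. For an arbitrary decomposition the time is $\widetilde O((D/\eta)^2)$.*

*Proof.* Divide $h_\top$ and $h_\bot$ by $D$, and set $\eta'=\eta/(12ND)$. Root the tree, at an endpoint if it is a path. Assign each term of $f$, $h_\top$ and $h_\bot$ to one bag containing its scope.

For each bag $t$ and each instantiation $\mathbf y$ of it, we maintain a list $S_t(\mathbf y)$ of triples, each stored with a partial assignment that realizes it. Initially the list has one entry, the sum of the terms assigned to $t$.

Process the edges from the leaves upward. To merge a child $c$ into its parent $t$, do the following for each $\mathbf y$. Form all sums of an entry of $S_t(\mathbf y)$ and an entry of some $S_c(\mathbf y')$ with $\mathbf y'$ consistent with $\mathbf y$. Prune this set by Lemma 3 with parameter $\eta'$, and make the result the new $S_t(\mathbf y)$.

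For correctness we track a full assignment $\mathbf z$, initially an MVC, with the following invariant. For every bag not yet merged into its parent, the terms gathered at that bag, evaluated at $\mathbf z$, sum to an entry of the list indexed by $\mathbf z$.

When $c$ is merged into $t$, the invariant places the triple of $\mathbf z$ in the unpruned list. Any other entry of that list can be substituted into $\mathbf z$. The substitution fixes bag $t$, so by connectivity it changes only variables confined to the merged subtrees. Thus the remaining terms sum to the same shift $q$ for every entry. This shift is admissible, because every substitution gives a full assignment. By Lemma 3, substituting a suitable surviving entry loses at most $6\eta'$ and restores the invariant.

There are at most $N$ merges. So some entry at the root is within $\eta/2$ of the optimum in the original units. We evaluate the root entries to within $\eta/4$ and return the best.

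Pruned lists have size $\widetilde O(D/\eta)$. On a path, $S_t(\mathbf y)$ is a singleton before its only merge, so the unpruned lists have this size too. In general their size is $\widetilde O((D/\eta)^2)$. □

### 4.4 Approximation Error and Running Time

To apply Proposition 4 we must bound the range of $V_{\mathbf w}$, whereas the objective controls only its mean.

**Lemma 5.** *If $V\ge0$ lies in the span of the basis, then $\max_{\mathbf x}V(\mathbf x)\le\kappa J(V)$.*

*Proof.* Restrict the bags to state variables, root the tree, and assign each term of $V$ to a bag. Working upward, let $G_t$ be the sum of the terms at bag $t$ and of the messages $g_c$ from its children. Let $g_t$ be the minimum of $G_t$ over the variables absent from the parent bag. At the root put $g_t=0$.

Then $V=\sum_t(G_t-g_t)$. Each summand is non-negative; at the root this holds because $\min G_t=\min V\ge0$. A non-negative function of one bag is at most $\kappa$ times its mean under $\alpha$. Summing over bags proves the claim. □

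We use the following consequence of the central-cut ellipsoid method [13, Thm. 3.2.1]. Given radii $0<\rho<\bar\rho$, the method queries rational points $\mathbf w_t\in\mathbb R^k$, and each query is answered by a nonzero rational vector $\mathbf c_t$. At termination, the set

$$\{\mathbf w:\ \|\mathbf w\|\le\bar\rho,\ \ \mathbf c_t\cdot(\mathbf w-\mathbf w_t)\le0\ \ \forall t\}$$

contains no ball of radius $\rho$. The number and bit length of the queries are polynomial in $k$ and the bit lengths of the radii, and the method runs in polynomial time.

**Theorem 6.** *There is a deterministic algorithm that, given a logistic MDP, a basis, a decomposition and $0<\varepsilon\le1$, returns weights $\mathbf w$ that satisfy every constraint of (2) and have*

$$0\le J(V_{\mathbf w})-J^*\le\varepsilon.$$

*Its running time is $\widetilde O(\kappa H^2/\varepsilon)$ if the decomposition is a path, or if the number of instantiations of each bag is bounded by a constant. For any decomposition the time is $\widetilde O((\kappa H^2/\varepsilon)^2)$.*

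*Proof.* Let $\eta=\varepsilon/(12H)$ and $\mathcal K=\{\mathbf w:0\le V_{\mathbf w}\le2\kappa H\}$. On $\mathcal K$ we have $|h_\varphi|\le D:=3\kappa H$.

*Outer radius.* Compute the Gram matrix $G$ of the basis under the uniform distribution. Use it to discard linearly dependent basis functions, keeping the bias. Now $G$ is positive definite and rational, of polynomial bit length, so its least eigenvalue is at least $2^{-\mathrm{poly}(N)}$. On $\mathcal K$ we have $\mathbf w^{\mathrm T}G\mathbf w\le(2\kappa H)^2$. Hence $\mathcal K$ lies in a ball of radius $\bar\rho=\kappa H2^{\mathrm{poly}(N)}$ about the origin.

*Inner ball.* An optimal solution $\mathbf w^*$ has $0\le V_{\mathbf w^*}\le\kappa H$ by Lemma 5. Raise its bias by $3\eta H=\varepsilon/4$. Let $\mathcal U$ be the ball of radius $\rho=\eta/\sum_i\|\beta_i\|_\infty$ about the resulting point. Moving from the center to any point of $\mathcal U$ changes $V_{\mathbf w}$ by at most $\eta$ and $C$ by at most $2\eta$. So $\mathcal U\subseteq\mathcal K$, and every $\mathbf w\in\mathcal U$ satisfies

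$$\max_{\mathbf z}C(\mathbf z;\mathbf w)\le-\eta,\qquad J(V_{\mathbf w})\le J^*+\varepsilon/3. \tag{7}$$

*Answering a query $\mathbf w_t$.*

1. Find the extreme values of $V_{\mathbf w_t}$ by ordinary variable elimination. If $\mathbf w_t\notin\mathcal K$, answer with the normal of a violated inequality of $\mathcal K$.
2. Otherwise obtain $\mathbf z$ from Proposition 4. Replace $\sigma(f(\mathbf z))$ by a rational within $\eta/(2D)$ of it. This gives an affine function $\widehat C$ within $\eta$ of $C(\mathbf z;\cdot)$ on $\mathcal K$. By (7), $\widehat C\le0$ on $\mathcal U$. If $\widehat C(\mathbf w_t)>0$, answer with the gradient of $\widehat C$, which is then nonzero.
3. Otherwise $\max_{\mathbf z'}C(\mathbf z';\mathbf w_t)\le2\eta$. Record $\mathbf w_t$, and answer with the gradient of the objective.

Some point of $\mathcal U$ is eventually cut off. Cuts of the first two kinds preserve $\mathcal U$, so this is done by a cut of the third kind. By (7), the best recorded point therefore has objective at most $J^*+\varepsilon/3$. We raise its bias by $2\eta H=\varepsilon/6$, which makes it feasible, and return it.

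*Running time.* We have $D/\eta=36\kappa H^2/\varepsilon$, and there are $\mathrm{poly}(N,\log(\kappa H/\varepsilon))$ queries. This proves the bounds for paths and for arbitrary decompositions.

Suppose finally that each bag has at most $\Gamma=O(1)$ instantiations. We use the standard conversion to a path [18]: remove a centroid bag, convert the remaining components recursively, concatenate them, and add the centroid to every bag. Each new bag is a union of at most $1+\log_2N$ old ones, so it has at most $\Gamma N^{\log_2\Gamma}$ instantiations. We use the path only in Proposition 4, so $\kappa$ is unaffected. □

The bound (1) leaves out the error due to the basis. The next result includes it. Let $\zeta=\min_{\mathbf w}\|V^*-V_{\mathbf w}\|_\infty$.

**Corollary 7.** *Let $V$ be the value function returned in Theorem 6. Then $\|V-V^*\|_{1,\alpha}\le2H\zeta+\varepsilon$. Moreover, there is a deterministic policy $\pi$, computable at any state within the time bound of Theorem 6, such that*

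$$\max_{\mathbf x}\big(V^*(\mathbf x)-V_\pi(\mathbf x)\big)\le2\kappa H(H\zeta+\varepsilon).$$

*Proof.* Let $V_0$ in the span attain $\zeta$. As in [10], the function $V_0+(1+\gamma)H\zeta$ is feasible, because $Q^{V_0}\le V_0+(1+\gamma)\zeta$. Hence $J(V-V_0+\zeta)\le2H\zeta+\varepsilon$. Since $0\le V-V^*\le V-V_0+\zeta$, the first claim follows. Lemma 5, applied to $V-V_0+\zeta$, gives

$$\|V-V^*\|_\infty\le E:=\kappa(2H\zeta+\varepsilon).$$

Define $\pi(\mathbf x)$ by running Proposition 4 with accuracy $\varepsilon$ and with the state variables fixed to $\mathbf x$. Then

$$Q^{V^*}(\mathbf x,\pi(\mathbf x))\ge\max_{\mathbf a}Q^V(\mathbf x,\mathbf a)-\varepsilon-E\ge V^*(\mathbf x)-\varepsilon-E.$$

Summing this one-step loss with discounting gives $V^*-V_\pi\le H(\varepsilon+E)$. □

## 5 Optimality of the Running Time

SETH [16] asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$.

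**Theorem 8.** *Assume SETH and fix $0<\delta<1$. No algorithm computes $J^*$ to within $\varepsilon$ in time $\mathrm{poly}(N)\,\varepsilon^{-(1-\delta)}$. This holds with one state, $\gamma=1/2$ and $\kappa=1$, under either of the following restrictions:*

*(a) all action variables are binary and all bags are singletons;*

*(b) the decomposition is a path and $\|\mathbf u\|_1\le1$.*

With one state, $J^*$ is twice the largest expected reward of an action. It therefore suffices to show that this reward is hard to approximate. Notation introduced below is local to this section.

### 5.1 Unrestricted Weights

*Proof of Theorem 8(a).* Abboud et al. [1] prove that, under SETH, for every $\delta>0$ there is $\delta'>0$ such that Subset Sum with $n$ items and target $T$ cannot be solved in time $O(T^{1-\delta}2^{\delta'n})$.

Take positive integer items $c_i\le T$, with $T\ge2$, and let $s=\sum_ic_iz_i$. Define

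$$f=\lceil\log_2(4nT)\rceil(2T+1-2s),\qquad R(\mathbf z,\top)=\frac s{nT},\qquad R(\mathbf z,\bot)=0.$$

The response probability is at least $1-1/(4nT)$ when $s\le T$, and at most $1/(4nT)$ otherwise. So the best expected reward is at least $(T-\frac14)/(nT)$ if some subset sums to $T$, and at most $(T-1)/(nT)$ if none does. Accuracy $\Theta(1/(nT))$ separates the cases. This would solve Subset Sum in time $\mathrm{poly}(n,\log T)\,T^{1-\delta}$, a contradiction. □

### 5.2 Bounded Weights

The preceding reduction uses the sigmoid as a threshold. With small weights only its curvature is available. A discrepancy of $2^{-n/2}$ then changes the reward by about $2^{-n}$, so a Subset Sum encoding can handle only half the variables of a formula. We handle the other half by using the fact that the expected reward is saddle-shaped: its convex direction can also enforce consistency.

The concave direction uses Behrend's sphere idea [4], as in [1]. For the convex direction, we adapt the recursive use of scales in parametric shortest paths [8, 22] and the reuse of registers from Ben-Or and Cleve [5].

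*Proof of Theorem 8(b).*

**The saddle.** Let $\psi(x,f)=\sigma(f)(2+x-f)-1$. At the origin,

$$\psi=\psi_f=\psi_{xx}=0,\qquad\psi_{ff}=-\tfrac12,\qquad\psi_{xf}=\tfrac14.$$

The implicit function theorem gives an analytic $Y$ with $Y(0)=0$ and $\psi_f(x,Y(x))=0$. Put $F(x)=\psi(x,Y(x))$. Then $F(0)=0$ and $F''(0)=1/8$. Near the origin,

$$F(x)-(f-Y(x))^2\le\psi(x,f)\le F(x)-\tfrac18(f-Y(x))^2. \tag{8}$$

The Taylor coefficients of $F$ and $Y$ at $0$ are rational, because those of $\sigma$ are.

**Parameters.** Fix an integer $p\ge18$, and put $L=p^4$ and $r=3p+1$. Consider a $k$-CNF formula with $\ell=\mathrm{poly}(n)$ clauses, where $n$ is large and divisible by $2L$. Throughout, $p$ and $k$ are constants, and $O^*$ hides factors polynomial in $n$. Set

$$B=2^{n/(2L)},\quad K=2^{\lceil\sqrt n\rceil},\quad\theta=B^{-p^3},\quad\rho_j=\theta(KB)^{1-j},\quad\lambda=\theta(KB)^{-L}.$$

Then $\lambda^{-2}=2^{(1+1/p)n+o(n)}$ and $\theta^{r+1}=o(\lambda^2)$. Hence the degree-$r$ Taylor polynomials $F_r$ and $Y_r$ are within $o(\lambda^2)$ of $F$ and $Y$ on $[0,2\theta]$. On this interval we also have $F_r''\ge1/10$.

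A *digit* is an element of $\{0,1/B,\dots,(B-1)/B\}$. Split the Boolean variables into two halves, and each half into $L$ equal blocks. A digit encodes an assignment to one block.

For $1\le j\le L$, expand

$$F_r\Big(\sum_{i<j}\rho_i\xi_i+\rho_j\xi\Big)-F_r\Big(\sum_{i<j}\rho_i\xi_i\Big)=\sum_{m\in\mathcal M_j}c_m\,\xi^{d}\,\xi_{i_1}\cdots\xi_{i_s}. \tag{9}$$

Each monomial $m$ has $d\ge1$, $d+s\le r$ and $i_1\le\dots\le i_s<j$. Its *level* is $i_s$, or $0$ if $s=0$. We have $c_m=O(\rho_j)$, and $c_m=O(\rho_j\rho_{i_s})$ if $s\ge1$.

**A program.** We describe a fixed sequence of steps, some of which guess a digit. The memory consists of a flag and registers $P_1,\dots,P_r,G_1,\dots,G_r,Z$, all initially zero. Steps may also add to three write-only totals $x$, $c$ and $f$.

There are three mutually recursive subroutines, each with a sign $\varsigma=\pm1$. Let $n_j$ be the total number of calls Read$(j,\cdot)$ in the program. This number does not depend on the guesses.

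- **Charge$(m,\varsigma)$**, for $m\in\mathcal M_j$. For each $I\subseteq\{1,\dots,s\}$, do three things. Call Add$(i_l,l,+1)$ for all $l\in I$. *Pay* $\varsigma(-1)^{s-|I|}(c_m/n_j)P_dG_1\cdots G_s$ into $c$. Call Add$(i_l,l,-1)$ for all $l\in I$.
- **Read$(j,\varsigma)$.** Call Charge$(m,-\varsigma)$ for all $m\in\mathcal M_j$, in order of non-increasing level. Guess a digit $\xi$, called a *level-$j$ guess*. Add $\rho_j\xi/n_j$ to $x$, and add $\varsigma\xi^d$ to $P_d$ for every $d\le r$. Call Charge$(m,\varsigma)$ for all $m\in\mathcal M_j$, in the reverse order.
- **Add$(j,l,\varsigma)$.** Call Read$(j,+1)$, and when it guesses $\xi$, also add $\varsigma\xi$ to $G_l$. Then call Read$(j,-1)$.

The recursion lowers $j$, so each call has a number of steps depending only on $p$. The subroutines also make sense for real guesses.

Suppose that, within a call, all level-$i$ guesses equal $\xi_i$, for each $i$. Induction on $j$ shows that Charge restores all registers, and that the only net effect of Add$(j,l,\varsigma)$ on the registers is to add $\varsigma\xi_j$ to $G_l$. By inclusion–exclusion, the payments made directly by Charge$(m,\varsigma)$, excluding those of nested calls, then total

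$$\varsigma\,(c_m/n_j)\,P_d\,\xi_{i_1}\cdots\xi_{i_s}. \tag{10}$$

These statements hold for any initial contents of the registers.

The main program has three stages.

1. For each $j$, guess a digit $\chi_{j,0}$. Subtract $\ell\rho_j\chi_{j,0}$ from $f$ and $\ell\chi_{j,0}^2$ from $Z$.
2. For each clause $t=1,\dots,\ell$, clear the flag and do the following for each $j$.
   - Call Add$(j,1,+1)$. Set the flag if $G_1$ is a digit that, as an assignment to block $j$ of the first half, satisfies the clause. Call Add$(j,1,-1)$.
   - Guess a digit $\chi_{j,t}$. Set the flag if it satisfies the clause as an assignment to block $j$ of the second half. Add $\rho_j\chi_{j,t}$ to $f$ and $\chi_{j,t}^2$ to $Z$.

   Reject if the flag is still clear at the end of the clause.
3. Expand $Y_r(\sum_i\rho_i\xi_i)$ into monomials. For each monomial $\xi_{i_1}\cdots\xi_{i_s}$, call Add$(i_l,l,+1)$ for all $l\le s$. Add its coefficient times $G_1\cdots G_s$ to $f$, and then call Add$(i_l,l,-1)$ for all $l\le s$. Finally, reject if $Z\ne0$.

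**The MDP.** The program has $\mathrm{poly}(n)$ steps, so all registers have magnitude $O^*(1)$. Register $P_d$ holds multiples of $B^{-d}$, each $G_l$ holds multiples of $B^{-1}$, and $Z$ holds multiples of $B^{-2}$.

Introduce one action variable per step, which records the memory before the step and a guess. Its domain has size

$$O^*\big(B^{r(r+1)/2+r+3}\big)\le O^*\big(B^{17p^2}\big).$$

The totals $x,c,f$ are sums of one-variable terms, each of size $O^*(\theta)$. So they are $o(1)$ for every action. Take $f$ as the logit. Then $\|\mathbf u\|_1=O^*(B^{17p^2-p^3})\le1$.

Let $v$ count the violations in an action: incorrect initial memory, rejections, and consecutive variables that disagree with the program. Set

$$R(\mathbf z,\bot)=-1-c-v,\qquad R(\mathbf z,\top)=R(\mathbf z,\bot)+2+x-f.$$

The expected reward is $\psi(x,f)-c-v$. Rescaling $R$ affinely into $[0,1]$ shrinks gaps by only a polynomial factor, so we work with this unscaled reward. Pairs of consecutive variables form a path decomposition, and $N=O^*(2^{17n/p^2})$.

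An action with $v\ge1$ has expected reward below $-1/2$. It remains to consider accepting runs of the program.

**Consistency of the first half.** In a given run, let $\bar\xi_j$ be the mean of the level-$j$ guesses, and let $\omega_j$ be their maximum minus their minimum. Put $x_j=\sum_{i\le j}\rho_i\bar\xi_i$, so that $x=x_L\in[0,2\theta]$. Call the run *coherent* if every $\omega_j=0$.

Consider a call Read$(j,\varsigma)$ with guess $\xi$, and its two Charge calls for one monomial $m$. Look at the steps from the start of the first Charge to the end of the second. By the ordering of the calls, every guess in these steps other than $\xi$ has level at most the level of $m$.

The direct payments of the two calls total $c_m/n_j$ times a polynomial in these guesses and the initial register contents. The degree and coefficients of this polynomial are bounded in terms of $p$. Replace every guess other than $\xi$ by the mean for its level. By (10), the polynomial then takes the value

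$$\big[-\varsigma P_d+\varsigma(P_d+\varsigma\xi^d)\big]\bar\xi_{i_1}\cdots\bar\xi_{i_s}=\xi^d\,\bar\xi_{i_1}\cdots\bar\xi_{i_s}.$$

If $s=0$, nothing is replaced. If $s\ge1$, the replacement changes the payments by at most

$$O^*(\rho_j\rho_{i_s})\max_{i\le i_s}\omega_i\ \le\ O^*(\rho_j)\max_{i<j}\rho_i\omega_i.$$

Sum over all monomials and all calls, and apply (9). With averages taken over the level-$j$ guesses $\xi$, we get

$$c=\sum_j\Big(\operatorname{avg}_\xi F_r(x_{j-1}+\rho_j\xi)-F_r(x_{j-1})\Big)\ \pm\ O^*(1)\sum_{i<j}\rho_j\rho_i\omega_i. \tag{11}$$

In a coherent run this says $c=F_r(x)$.

In general, the level-$j$ guesses have variance at least $\omega_j^2/(2n_j)$. Since $F_r''\ge1/10$, the first sum in (11) is at least

$$F_r(x)+\sum_j\frac{(\rho_j\omega_j)^2}{40n_j}.$$

If $\omega_i>0$, then $\omega_i\ge1/B$, and so $\rho_j\le\rho_i\omega_i/K$ for all $j>i$. The error term in (11) is therefore at most $O^*(1/K)\sum_i(\rho_i\omega_i)^2$. Now $K$ grows faster than any polynomial, and every nonzero $\rho_j\omega_j$ is at least $K\lambda$. Hence

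$$c\ge F_r(x)+\lambda^2\qquad\text{in every incoherent run.}$$

By (8), such a run has expected reward at most $-\lambda^2+o(\lambda^2)$.

**Consistency of the second half.** In a coherent run,

$$f=Y_r(x)+\sum_j\rho_jD_j,\qquad D_j=\sum_{t=1}^{\ell}(\chi_{j,t}-\chi_{j,0}).$$

Each $D_j$ is a multiple of $1/B$, of magnitude at most $\ell$. Suppose some $D_j\ne0$, and take the least such $j$. Then

$$|f-Y_r(x)|\ge\frac{\rho_j}B-\frac{2\ell\rho_j}{KB}\ge\frac{K\lambda}2.$$

By (8), the expected reward is then at most $-\lambda^2$.

Suppose instead that every $D_j=0$. Then the final value of $Z$ is $\sum_{j,t}(\chi_{j,t}-\chi_{j,0})^2$. Acceptance forces $\chi_{j,t}=\chi_{j,0}$ for all $j$ and $t$. Thus all clauses were checked against a single assignment, and the formula is satisfiable.

**Conclusion.** If the formula is unsatisfiable, every action has expected reward at most $-\lambda^2+o(\lambda^2)$. A satisfying assignment gives an accepting coherent run with $c=F_r(x)$ and $f=Y_r(x)$. By (8), its expected reward is at least $-o(\lambda^2)$.

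So accuracy $\varepsilon=\lambda^2/\mathrm{poly}(n)$ decides satisfiability. The assumed algorithm, together with the construction, would take time

$$2^{(1-\delta)(1+1/p)n+O(n/p^2)+o(n)},$$

where the constant in $O(n/p^2)$ depends only on that algorithm. For $p$ large, chosen independently of $k$, this is $O(2^{(1-\delta/2)n})$. This contradicts SETH. □

## 6 Enhancements and Extensions

### 6.1 Cross-Product Features

A crossed feature adds a term to $f$ that depends on several variables. In Theorem 1 we treat the cross as one more variable, with its own indicators. In Theorem 6 we require its variables to lie in a common bag. The proofs are otherwise unchanged.

### 6.2 Multiple Response Variables

The grid construction of [21, Section 6.3] needs a number of subproblems exponential in the number of responses. Theorem 1 avoids this when the responses are independent given $\mathbf z$ and each local term of $h$ involves at most $q$ of them.

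Indeed, the constraints (4) enforce $t=\Phi(f,a,b)$ for any linear expressions $a,b$ with $|a-b|\le M$. These may be the outputs of other copies of (4). A binary tree of at most $2^q-1$ copies therefore computes the expectation of one term exactly, with $M$ equal to twice the term's largest absolute entry. Maximizing the sum of the outputs finds an MVC with one linear mixed-integer program. For fixed $q$, its size is polynomial in the model size and the number of responses.

In contrast, Theorem 6 does not extend to two responses with unrestricted weights unless P = NP. In the notation of Section 5.1, take the logits $3(2T+1-2s)$ and $3(2s-2T+1)$, and give reward one when both responses are positive. The best expected reward exceeds $0.9$ if some subset sums to $T$, and is below $0.05$ otherwise.

## 7 Concluding Remarks

The error caused by approximating the sigmoid in a logistic MDP can be removed using one linear mixed-integer program per round. On models of low width, error $\varepsilon$ can be reached without integer programming, in time nearly linear in $1/\varepsilon$. This exponent is optimal under SETH.

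Our lower bounds concern only $\varepsilon$. We have not determined the best dependence on $H$ and $\kappa$. For general tree decompositions with large tables, the exponent of $1/\varepsilon$ remains between one and two. We have also not tested the methods empirically; in particular, the numerical behavior of (4) over a wide range of logits remains to be studied.
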